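# Less is Strictly More: Nyström Subsampling Improves the Rates of Kernel Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Nyström Kernel Regularized Least Squares (KRLS) with the exact estimator it approximates, and prove that subsampling can lower the risk by a power of the sample size, even when KRLS is optimally tuned. Take any bounded kernel and input distribution, and suppose that KRLS exceeds the minimax risk over a source ball of order $s\in[0,1/2]$ by a factor $G$. If the spectrum has no gap at the scale of that risk, leverage score Nyström improves on KRLS by a factor $G^{1/(4+2s)}$, up to logarithms. No label-independent choice of centers guarantees a larger exponent. For the Gaussian kernel on high dimensional spheres we find the exact rate exponent of uniform subsampling. It is better than that of KRLS whenever the latter is suboptimal. It is minimax at all polynomial sample sizes exactly when $s\le1/4$, whereas KRLS has this property only for $s=0$.

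## 1 Introduction

Nyström methods make kernel learning feasible on large datasets by restricting the solution to the span of a few kernel sections [2, 3]. Rudi, Camoriano and Rosasco [1] proposed to regard the number of these sections as a regularization parameter. In their experiments, raising it can increase the error at a fixed penalty. This leads to the question we study: is subsampling only a cheap substitute for the penalty, or does it achieve something that no penalty can?

Existing guarantees show that subsampling does little harm, in fixed design [4, 5] and in random design [1, 6, 7]. They bound the error by that of the exact method plus a computational term, so they cannot show an improvement. The minimax optimality of KRLS [8] may seem to exclude one. However, it concerns the worst case over a class of spectra, and for a given kernel KRLS can be far from optimal [9, 12].

The closest earlier results replace subsampling by exact spectral truncation. Dhillon et al. [9] showed that principal component regression can be arbitrarily better than ridge regression. Amini [10] proved, in fixed design, that truncating the eigendecomposition of the kernel matrix can strictly lower the worst case risk of tuned KRLS, and that the penalty is still needed; see also [11]. These arguments use the leading eigenvectors, whereas a Nyström subspace mixes leading and trailing directions. For random features, the risk formula of Simon et al. [14] predicts that a finite approximation never helps once the penalty is tuned.

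We prove that Nyström subsampling helps for general kernels, and we determine by how much. Our main result says that it recovers a fixed power of the factor by which KRLS misses the minimax risk, and this power is sharp. We then obtain matching upper and lower rates for inner product kernels in high dimension, where subsampling partly removes the saturation of KRLS found in [12]. We also give a fixed one-dimensional problem on which $O(\log n)$ centers yield a faster rate than all $n$. The estimator is always that of [1], unmodified. To our knowledge, these are the first polynomial improvements of Nyström KRLS over optimally tuned KRLS.

Section 2 describes the setting and Section 3 states the general results. Section 4 treats uniform sampling with standard kernels. Proofs are in the appendices.

## 2 Regression with KRLS and Nyström subsampling

Let $K$ be a measurable kernel on $X$ with separable reproducing kernel Hilbert space $\mathcal H$, and write $K_x=K(x,\cdot)$. We observe
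$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\quad n\ge3,$$
where the $x_i$ are independent with law $\rho_X$. The excess risk of $\hat f$ is $\|\hat f-f\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. Unmarked norms and inner products are those of $\mathcal H$.

Given centers $\tilde x_1,\dots,\tilde x_m$ among the inputs, let $\mathcal H_m=\operatorname{span}\{K_{\tilde x_j}\}$ and
$$\hat f_{\lambda,m}=\operatorname*{argmin}_{u\in\mathcal H_m}\ \frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\lambda\|u\|^2 .$$
The minimizer is unique also for $\lambda=0$, since an element of $\mathcal H_m$ that vanishes at the centers is zero. Using all inputs as centers gives KRLS. We consider the two sampling schemes of [1].

**Plain Nyström.** The centers form a uniformly random subset of size $m\le n$. By exchangeability we may take them to be $x_1,\dots,x_m$.

**Approximate leverage scores (ALS) Nyström.** Let $l_i=(K_n(K_n+\lambda nI)^{-1})_{ii}$, where $K_n$ is the kernel matrix. We are given scores $\hat l_i$, computed without the labels, such that with probability at least $1-n^{-2}$ we have $l_i/T\le\hat l_i\le Tl_i$ for all $i$. We draw
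$$m=\Big\lceil 24\,T\log n\sum_i\hat l_i\Big\rceil$$
centers independently, with probabilities proportional to $\hat l_i$. The sum $\sum_i l_i$ is the empirical effective dimension, so $m$ has the order prescribed in [1].

## 3 Theoretical analysis

We first normalize the kernel and the noise. This assumption is in force throughout.

**Assumption 1.** *$K(x,x)\le1$ for all $x$, and the $\epsilon_i$ are independent standard Gaussians, independent of the inputs.*

**Definition 1 (Covariance operator and dimensions).** Let $C=\mathbb E\,K_x\otimes K_x$. Denote its positive eigenvalues by $\sigma_1\ge\sigma_2\ge\cdots$, with eigenfunctions $e_k$ orthonormal in $L^2(\rho_X)$. Set
$$\mathcal N(\lambda)=\sum_k\frac{\sigma_k}{\sigma_k+\lambda},\qquad \mathcal N_2(\lambda)=\sum_k\Big(\frac{\sigma_k}{\sigma_k+\lambda}\Big)^2,\qquad D(\mu)=\#\{k:\sigma_k>\mu\}.$$

We measure regularity by the source condition of [1], in the range where the rates of that paper have not yet saturated.

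**Definition 2 (Risks).** Fix $s\in[0,1/2]$ and put $b=1+2s$. Let
$$\mathcal F_s=\{C^sh:\|h\|\le1\},\qquad \mathcal R(\hat f)=\sup_{f\in\mathcal F_s}\mathbb E\|\hat f-f\|_\rho^2 .$$
We write $\mathcal R_*$ for the infimum of $\mathcal R$ over all estimators, $\mathcal R_{\rm KRLS}$ for its infimum over KRLS with $\lambda\ge0$, and $\mathcal R_{\rm pl}$ for its infimum over plain Nyström with $\lambda\ge0$ and $m\le n$.

Thus $f=\sum_kf_ke_k$ lies in $\mathcal F_s$ when $\sum_kf_k^2\sigma_k^{-b}\le1$. All three risks refer to the given pair $(K,\rho_X)$. The parameters $\lambda$ and $m$ in these infima are deterministic, and may depend on $K,\rho_X,n$ and $s$.

The next assumption is used only in Theorem 1.

**Assumption 2.** *For some $\Gamma$, the operator $C$ has an eigenvalue $\sigma$ with $16\,\mathcal R_{\rm KRLS}<\sigma^b\le\Gamma\,\mathcal R_{\rm KRLS}$.*

The zero estimator has risk $\sigma_1^b$. Hence Assumption 2 holds with $\Gamma=16r^2$ if KRLS beats the zero estimator by more than a factor 16, and $\sigma_k\le r\sigma_{k+1}$ whenever $\sigma_k^b>\mathcal R_{\rm KRLS}$. We need no decay rate and no condition on the eigenfunctions.

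### 3.1 Main results

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Under Assumptions 1 and 2, let $G=\mathcal R_{\rm KRLS}/\mathcal R_*$. Then either $G\le(cT\log n)^{2b}$, or there is $\lambda>0$ for which ALS Nyström satisfies*
$$\mathcal R(\hat f_{\lambda,m})\ \le\ c\,\Gamma\,T\log n\cdot G^{-\frac1{4+2s}}\ \mathcal R_{\rm KRLS}.$$

So either KRLS is minimax for the given kernel up to logarithms, or its own approximation recovers a power of the loss. The second result gives the largest possible loss of each method.

**Theorem 2.** *For every kernel and input distribution with $\sigma_1^b\ge1/n$,*
$$\mathcal R_{\rm KRLS}\lesssim n^{\frac1{3+2s}}\log^2n\cdot\mathcal R_*,\qquad \mathcal R_{\rm pl}\lesssim n^{\frac1{4+2s}}\log^2n\cdot\mathcal R_* .$$
*Conversely, for every large $n$ there is a problem satisfying Assumption 2 with $\Gamma=64$ on which*
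$$\mathcal R_*\lesssim\frac{\log^4n}{n},\qquad \mathcal R_{\rm KRLS}\gtrsim n^{-1+\frac1{3+2s}},\qquad \mathcal R(\hat f_{\lambda,m})\gtrsim n^{-1+\frac1{4+2s}} .$$
*The last bound holds for every rule that selects $\lambda$, $m$ and the centers without using the labels.*

Some remarks help to interpret these results. First, the problem in Theorem 2 shows that the exponent in Theorem 1 cannot be increased. For the unit ball of $\mathcal H$, its KRLS, Nyström and minimax rates are $n^{-2/3}$, $n^{-3/4}$ and $n^{-1}$, up to logarithms.

Second, suppose that $\langle K_x,(C+\lambda I)^{-1}K_x\rangle$ does not depend on $x$, as for invariant kernels on homogeneous spaces. By Lemma 1, the constant scores $\mathcal N(\lambda)/n$ are then 2-approximate. In this case Theorem 1 applies to uniform sampling with replacement.

Third, the results are consistent with [1, 8]. If $\sigma_k\asymp k^{-1/\gamma}$, then $G$ stays bounded and no method improves the worst case rate. A large $G$ arises when many eigenvalues lie well below the best penalty, which is typical in high dimension.

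Finally, other methods can also improve on KRLS [9, 10, 13]. Here the improvement comes from the same step that reduces the cost from $O(n^3)$ to $O(nm^2+m^3)$.

### 3.2 Proof sketch and the role of the subsampling level

Let
$$\mathcal B(\lambda)=\sum_k\frac{\lambda^2f_k^2}{(\sigma_k+\lambda)^2}$$
be the approximation error of Tikhonov regularization. On $\mathcal F_s$ it is at most $\lambda^b$. For $\lambda\ge1/n$, the variance of KRLS is at least of order $\mathcal N_2(\lambda)/n$.

The key step is an error decomposition in which subsampling enters the variance. For fixed $T$ and $(\log n)/n\lesssim\mu\lesssim\lambda/\log n$, Theorem 5 shows that ALS Nyström satisfies
$$\mathbb E\|\hat f_{\lambda,m}-f\|_\rho^2\ \lesssim\ \mathcal B(\lambda)+\frac{1+D(\mu)}n+\frac{\mu\log n}{\lambda}\cdot\frac{\mathcal N_2(\lambda)}n .$$

To see why, consider $N$ eigenvalues equal to $\mu\ll\lambda$. KRLS shrinks each of these directions by $\mu/\lambda$ and pays $N\mu^2/(n\lambda^2)$ in variance. Leverage sampling spends only about $N\mu/\lambda$ centers on them. Most of these directions are therefore absent from $\mathcal H_m$, and the penalty shrinks the rest. The two effects multiply.

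At $\mu\approx\mathcal R_*^{1/b}$ the middle term is at most of order $\mathcal R_*$. Since the variance has dropped, we can lower $\lambda$, and rebalancing gives Theorem 1.

Theorem 5 has a second ingredient. If the spectrum has a gap above $\mu$, a duality argument keeps the bias of order $\mathcal B(\lambda)$ with about $\mu/\lambda^2$ centers, rather than $1/\lambda$. This allows $m$ to fall polynomially below the effective dimension.

## 4 Plain Nyström with standard kernels

### 4.1 Inner product kernels in high dimension

Let $\rho_X$ be uniform on the unit sphere of $\mathbb R^d$. Let $K(x,x')=\sum_{j\ge0}\phi_j(x^\top x')^j$, with fixed $\phi_j>0$ and $\sum_j\phi_j\le1$. This includes the Gaussian kernel of any fixed width.

**Theorem 3.** *Let $d\to\infty$ with $n\asymp d^a$, $a>0$. Write $a=p(b+1)+\theta$, with $p\ge0$ an integer and $0<\theta\le b+1$. Define*
$$\begin{aligned}
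E_*&=pb+\min\{\theta,\ b\},\\
E_{\rm KRLS}&=pb+\min\{\theta,\ b,\ (1+\theta)/2\},\\
E_{\rm pl}&=pb+\min\{\theta,\ b,\ 1+\theta/3\}.
\end{aligned}$$
*Each of $\mathcal R_*,\mathcal R_{\rm KRLS},\mathcal R_{\rm pl}$ satisfies $d^{-E}\lesssim\mathcal R\lesssim d^{-E}\log d$, with the corresponding exponent $E$ and constants independent of $d$. Plain Nyström attains its rate with $m\asymp d^{\,p+\theta/3}\log d$. With $\lambda=0$, its risk is $\gtrsim d^{-E_{\rm KRLS}}$ for every $m$.*

The exponents $E_*$ and $E_{\rm KRLS}$ are known [12, 13]. The Nyström exponent is new, and its lower bound covers all $m\le n$ and $\lambda\ge0$.

The KRLS exponent is suboptimal exactly when $1<\theta<1+4s$. On this whole range $E_{\rm pl}>E_{\rm KRLS}$. The Nyström exponent is suboptimal exactly when $3/2<\theta<6s$, so it is always minimax if $s\le1/4$. For example, let $s=1/4$ and $n\asymp d^{3/2}$. Tuned KRLS has rate $n^{-5/6}$, while about $n^{1/3}$ uniform centers give the minimax rate $n^{-1}$, up to logarithms.

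The gain requires both parameters, since neither $m=n$ nor $\lambda=0$ achieves it. It occurs at $\lambda\asymp d^{-p-1/2-\theta/6}$, where $\mathcal N(\lambda)\asymp1/\lambda$ is polynomially larger than $m$. The bounds of [1] do not cover this regime at their optimal rate.

### 4.2 A fixed problem in one dimension

The separations above concern worst case risks on problems that change with $n$. A separation also holds for a single kernel, distribution and target.

**Theorem 4.** *Let $K(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$, let $\rho_X$ be the standard Cauchy law, and let $f=\frac12\int_{-1}^1K_z\,dz$. For large $n$, KRLS has expected excess risk $\gtrsim n^{-4/5}$ for every $\lambda\ge0$. Plain Nyström with $m=\lceil16\log n\rceil$ and a suitable $\lambda$ has expected excess risk $\lesssim(\log n)/n$.*

Here the mechanism is spatial. KRLS fits noise far out in the tails of $\rho_X$, where a small uniform subsample places no centers.

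## References

1. A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NIPS, 2015. arXiv:1507.04717.
2. A. Smola, B. Schölkopf. Sparse greedy matrix approximation for machine learning. ICML, 2000.
3. C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. NIPS, 2000.
4. F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.
5. A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS, 2015.
6. A. Rudi, L. Carratino, L. Rosasco. FALKON: an optimal large scale kernel method. NIPS, 2017.
7. J. Lin, V. Cevher. Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. ICML, 2018.
8. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.
9. P. Dhillon, D. Foster, S. Kakade, L. Ungar. A risk comparison of ordinary least squares vs ridge regression. JMLR, 2013.
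10. A. Amini. Spectrally-truncated kernel ridge regression and its free lunch. arXiv:1906.06276.
11. A. Amini, R. Baumgartner, D. Feng. Target alignment in truncated kernel ridge regression. NeurIPS, 2022.
12. H. Zhang, Y. Li, W. Lu, Q. Lin. Optimal rates of kernel ridge regression under source condition in large dimensions. arXiv:2401.01270.
13. W. Lu, H. Zhang, Y. Li, Q. Lin. On the saturation effects of spectral algorithms in large dimensions. arXiv:2503.00504.
14. J. Simon, D. Karkada, N. Ghosh, M. Belkin. More is better in modern machine learning. ICLR, 2024.
15. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
17. A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.
18. Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. arXiv:2207.06503.

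## A Preliminary definitions

Almost every $K_x$ is orthogonal to $\ker C$, so we may assume that $C$ is injective. Put
$$C_j=\frac1j\sum_{i\le j}K_{x_i}\otimes K_{x_i},\qquad A=C+\lambda I,\qquad A_n=C_n+\lambda I .$$
Then $\|u\|_\rho^2=\langle u,Cu\rangle$. We write $\|u\|_n^2=\langle u,C_nu\rangle$ and $\|u\|_A^2=\langle u,Au\rangle$, and likewise for inner products.

Let $U$ be an isometry with range $\mathcal H_m$. Set $P_m=UU^*$ and $g=U(U^*A_nU)^{-1}U^*$. The normal equations give $\hat f_{\lambda,m}=g\,\frac1n\sum_iy_iK_{x_i}$. Averaging over the noise alone,
$$\mathbb E_\epsilon\|\hat f_{\lambda,m}-f\|_\rho^2=\|\tilde f-f\|_\rho^2+\mathcal V,\qquad \tilde f=gC_nf,\qquad \mathcal V=\tfrac1n\operatorname{Tr}(CgC_ng).\tag{1}$$

Let $v_j$ be an orthonormal eigenbasis of $P_mC_nP_m$ on $\mathcal H_m$, with eigenvalues $\tau_j>0$. Then
$$n\mathcal V=\sum_j\frac{\tau_j}{(\tau_j+\lambda)^2}\,\|v_j\|_\rho^2 .\tag{2}$$
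In particular, $\mathcal V$ is nonincreasing in $\lambda$.

We have $gC_ng\preceq g\preceq P_m/\lambda$. Also, $\tilde f$ minimizes $\|u-f\|_n^2+\lambda\|u\|^2$ on $\mathcal H_m$, so $\lambda\|\tilde f\|^2\le\|f\|_n^2$. Consequently, if $\|f\|\le1$ and $\lambda\ge1/n$, the quantity (1) is $O(n)$. An event of probability $O(n^{-2})$ that does not involve the noise can therefore be discarded at a cost $O(1/n)$.

Given $\mu>0$, let $Q$ be the spectral projection of $C$ onto $[0,\mu]$. Put $C_-=CQ$ and $C_+=C-C_-$. Then $\|C_-\|\le\mu$ and $C_+$ has rank $D(\mu)$.

## B Probabilistic inequalities

Lemma 1 and part (i) of Lemma 2 are variants of Lemmas 5–7 in [1]. Part (ii) of Lemma 2 is new.

**Lemma 1 (Covariance and plain sampling).** *There is an absolute constant $c_0\ge1$ such that the following holds with $\Lambda=c_0\log n$. For each $j\le n$, with probability at least $1-n^{-2}$,*
$$-\tfrac12\big(C+\tfrac\Lambda jI\big)\preceq C_j-C\preceq\tfrac12\big(C+\tfrac\Lambda jI\big).\tag{3}$$
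*On this event, $\langle z,Cz\rangle\le(\Lambda/j)\|z\|^2$ for all $z$ orthogonal to $K_{x_1},\dots,K_{x_j}$.*

*Proof.* If $\Lambda/j\ge2$, then (3) is trivial. Otherwise, append an independent random sign to each $K_{x_i}$. The new vectors have covariance $C\oplus1$, of norm 1 and trace at most 2. Apply Proposition 4 with $t=\min(1,\Lambda/j)$, $M=2/t$ and $\delta=n^{-2}/2$. Here $\beta\le\log(16n^3)$ and $jt\ge\Lambda/2$, so the deviation is at most $1/2$ when $c_0$ is large. The last claim follows from (3) and $C_jz=0$. ∎

Put $\lambda_0=\Lambda/n$, and let $\Omega$ be the event (3) for $j=n$. On $\Omega$ we have $A/2\preceq A_n\preceq3A/2$ for all $\lambda\ge\lambda_0$.

**Lemma 2 (ALS sampling).** *Let $L=192\,T^2\log n$ and $\lambda_0\le\mu\le\lambda/L$. Let $\Omega_1$ be the event that $\Omega$ holds and the scores are $T$-approximate.*

*(i) Outside an event of probability $3n^{-2}$, we have $\langle z,Cz\rangle\le3\lambda\|z\|^2$ for all $z\perp\mathcal H_m$.*

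*(ii) We have*
$$\frac{\mu}{\lambda^2}\,\mathbb E\big[\mathbf 1_{\Omega_1}\operatorname{Tr}(C_-P_m)\big]\lesssim1+D(\mu)+\frac{L\mu}\lambda\,\mathcal N_2(\lambda).$$

*Proof.* Condition on inputs and scores in $\Omega_1$. Let $\pi_i=m\hat l_i/\sum_j\hat l_j$, and recall that $l_i=\frac1n\langle K_{x_i},A_n^{-1}K_{x_i}\rangle$.

(i) To a draw of index $i$, associate the operator
$$\frac1{n\pi_i}\,A_n^{-1/2}K_{x_i}\otimes A_n^{-1/2}K_{x_i}.$$
Its norm is $l_i/\pi_i\le1/(24\log n)$. The sum $Y$ of these operators over the $m$ draws satisfies $\mathbb EY+\lambda A_n^{-1}=I$.

Apply Proposition 5 on the span of the $K_{x_i}$, splitting the deterministic term into small equal pieces. On the orthogonal complement, $\lambda A_n^{-1}=I$. We obtain $Y+\lambda A_n^{-1}\succeq I/2$ with probability at least $1-n^{-2}$. For $z\perp\mathcal H_m$, evaluating this at $A_n^{1/2}z$ gives
$$\lambda\|z\|^2\ge\tfrac12\langle z,A_nz\rangle\ge\tfrac14\langle z,Az\rangle .$$

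(ii) If $m\le1$, then $\operatorname{Tr}(C_-P_m)\le\mu$, which contributes at most 1 to the bound. Suppose that $m\ge2$, so that $\pi_i\le48T^2(\log n)\,l_i$. Put
$$\psi(x)=QK_x,\qquad \chi(x)=\sum_{\sigma_k>\mu}e_k(x)^2 .$$
Since $A_n^{-1}\preceq2A^{-1}$ and $\langle K_x,A^{-1}K_x\rangle\le\chi(x)+\|\psi(x)\|^2/\lambda$,
$$\pi_i\le\frac Ln\max\big\{\chi(x_i),\ \|\psi(x_i)\|^2/\lambda\big\}.\tag{4}$$
Call $i$ heavy if the first entry attains this maximum, and light otherwise. Let $H$ be the number of distinct heavy indices drawn, and $J$ the set of light indices drawn.

For $i\in J$ let $u_i=\psi(x_i)/\|\psi(x_i)\|$. Let $S=\sum_{i\in J}u_i\otimes u_i$, and let $P_J$ project onto the range of $S$. The operator $QP_mQ$ is dominated by the projection onto $Q\mathcal H_m$. That space contains the range of $P_J$ with codimension at most $H$. Hence
$$\operatorname{Tr}(C_-P_m)\le\mu H+\operatorname{Tr}(C_-P_J).$$

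The scalar inequality $1\le2x+(x-1)^2$ gives $P_J\preceq2S+(S-P_J)^2$. Moreover, $S$ has the same nonzero eigenvalues as the Gram matrix of the $u_i$, so $\operatorname{Tr}(S-P_J)^2\le\sum_{i\ne j\in J}\langle u_i,u_j\rangle^2$. Therefore
$$\operatorname{Tr}(C_-P_m)\le\mu H+2\sum_{i\in J}\langle u_i,C_-u_i\rangle+\mu\sum_{i\ne j\in J}\langle u_i,u_j\rangle^2 .$$

An index $i$ is drawn with probability at most $\pi_i$. Two distinct indices are both drawn with probability at most $\pi_i\pi_j$. Insert (4), drop all indicators, and average over the independent inputs. Using $\mathbb E\chi=D(\mu)$ and $\mathbb E\,\psi\otimes\psi=C_-$, the contribution of the case $m\ge2$ to the expected trace is at most
$$\mu LD(\mu)+\frac{2L}\lambda\operatorname{Tr}C_-^2+\frac{\mu L^2}{\lambda^2}\operatorname{Tr}C_-^2 .$$
We conclude with $\operatorname{Tr}C_-^2\le4\lambda^2\mathcal N_2(\lambda)$ and $L\mu\le\lambda$. ∎

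## C Proofs of the main theorems

The upper bounds in Theorems 1–3 come from the following decomposition. The lower bounds use Appendix D.

**Theorem 5 (Error decomposition).** *Let $\|f\|\le1$ and $\lambda_0\le\mu\le\lambda$.*

*1. For plain Nyström, put $t=\Lambda/m$. Suppose that either (a) $t\le4\lambda$, or (b) $t\mu\le\lambda^2$ and $C$ has no eigenvalue in $(\mu,2t)$. Then*
$$\mathbb E\|\hat f_{\lambda,m}-f\|_\rho^2\lesssim\mathcal B(\lambda)+\frac{1+D(\mu)}n+\frac{\min\{m\mu^2,\mu\}}{n\lambda^2}.\tag{5}$$

*2. For ALS Nyström with $L\mu\le\lambda$,*
$$\mathbb E\|\hat f_{\lambda,m}-f\|_\rho^2\lesssim\mathcal B(\lambda)+\frac{1+D(\mu)}n+\frac{L\mu}\lambda\cdot\frac{\mathcal N_2(\lambda)}n.\tag{6}$$

For $m=n$ condition (a) holds, so (5) applies to KRLS.

*Proof.* By Lemmas 1 and 2(i), we may assume that $\Omega$ holds (or $\Omega_1$, for ALS) and that
$$\langle z,Cz\rangle\le t\|z\|^2\quad\text{for all }z\perp\mathcal H_m .\tag{7}$$
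For ALS we take $t=3\lambda$, which falls under (a).

**Bound for the variance.** The operator $g^{1/2}C_+g^{1/2}$ has rank at most $D(\mu)$. Its norm is at most 2, because $C_+\preceq2A_n$. Thus
$$\operatorname{Tr}(C_+gC_ng)\le\operatorname{Tr}(C_+g)\le2D(\mu).$$
On $\Omega$ we have $C_n\preceq\frac32C_++2\mu I$. Also $gC_-g\preceq\mu g^2\preceq g$. Hence
$$\operatorname{Tr}(C_-gC_ng)\le\tfrac32\operatorname{Tr}(C_+g)+2\mu\operatorname{Tr}(C_-g^2).$$
Adding the two bounds,
$$n\mathcal V\le5D(\mu)+2\mu\lambda^{-2}\operatorname{Tr}(C_-P_m).$$
For (5), use $\operatorname{Tr}(C_-P_m)\le\min\{m\mu,1\}$. For (6), use Lemma 2(ii).

**Approximation in the norm $\|\cdot\|_A$.** Let $z\perp\mathcal H_m$ be a unit vector. We claim that $\langle z,A^{-1}z\rangle\ge1/(5\lambda)$. Under (a), this follows from (7) and Jensen's inequality. Under (b), (7) shows that at most half of the spectral mass of $z$ lies on eigenvalues $\ge2t$. The rest lies on eigenvalues $\le\mu\le\lambda$, which proves the claim.

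With $\kappa=5t\lambda$, it follows that
$$\langle z,(C+\kappa A^{-1})z\rangle\le2\kappa\langle z,A^{-1}z\rangle .$$
By duality and Cauchy–Schwarz, every $u\in\mathcal H$ satisfies
$$\operatorname{dist}_A(u,\mathcal H_m)^2=\sup_{0\ne z\perp\mathcal H_m}\frac{\langle u,z\rangle^2}{\langle z,A^{-1}z\rangle}\le2\kappa\,\langle u,(C+\kappa A^{-1})^{-1}u\rangle .$$
For $h=\sum_kh_ke_k\in\mathcal H$, write $h_\lambda=A^{-1}Ch$. Since $\|e_k\|^2=1/\sigma_k$, we obtain
$$\operatorname{dist}_A(h_\lambda,\mathcal H_m)^2\le2\sum_kw_kh_k^2,\qquad w_k=\frac{\sigma_k}{\sigma_k+\lambda}\cdot\frac{\kappa}{\sigma_k(\sigma_k+\lambda)+\kappa}.\tag{8}$$

**Passing to $L^2$.** This step adapts the Aubin–Nitsche argument from finite element theory. Let $v$ be the $A$-orthogonal projection of $f_\lambda$ onto $\mathcal H_m$. Put $r=f_\lambda-v$ and $w=\sup_kw_k$. Since $r$ is $A$-orthogonal to $\mathcal H_m$, applying (8) with $h=r$ gives
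$$\|r\|_\rho^2=\langle r,r_\lambda\rangle_A\le\|r\|_A\operatorname{dist}_A(r_\lambda,\mathcal H_m)\le\sqrt{2w}\,\|r\|_A\|r\|_\rho .$$
Also $\lambda_0\|r\|^2\le(\mu/\lambda)\|r\|_A^2$. Applying (8) with $h=f$, we find
$$\|r\|_\rho^2+\lambda_0\|r\|^2\le4\Big(w+\frac\mu\lambda\Big)\sum_kw_kf_k^2\le4\Big(w+\frac\mu\lambda\Big)\frac{5t}{\lambda}\,\mathcal B(\lambda),$$
where the last step uses $w_k\le\kappa/(\sigma_k+\lambda)^2$.

Under (a), $w+\mu/\lambda\le2$ and $t\le4\lambda$. Under (b), we have $w_k\le\mu/\lambda\le\lambda/t$ if $\sigma_k\le\mu$, and $w_k\le5\lambda/(4t)$ if $\sigma_k\ge2t$. So in both cases
$$\|r\|_\rho^2+\lambda_0\|r\|^2\lesssim\mathcal B(\lambda).\tag{9}$$

**Bound for the bias.** For $u\in\mathcal H_m$ we have $\langle A_n\tilde f,u\rangle=\langle C_nf,u\rangle$ and $\langle Av,u\rangle=\langle Cf,u\rangle$. Hence
$$\langle A_n(\tilde f-v),u\rangle=\langle(C_n-C)(f-f_\lambda+r),u\rangle .$$
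Take $u=\tilde f-v$ and use (3). With $\zeta=A^{-1/2}(C_n-C)(f-f_\lambda)$, this yields
$$\|\tilde f-v\|_A\le2\|\zeta\|+\big(\|r\|_\rho^2+\lambda_0\|r\|^2\big)^{1/2}.$$
Note that $\|f-f_\lambda\|_\rho^2=\mathcal B(\lambda)$. The vector $\zeta$ is a centered average of independent terms and $\|A^{-1/2}K_x\|^2\le1/\lambda$, so
$$\mathbb E\|\zeta\|^2\le\mathcal B(\lambda)/(n\lambda)\le\mathcal B(\lambda).$$
Finally, $f-\tilde f=(f-f_\lambda)+r+(v-\tilde f)$. By (9), the bias contributes $O(\mathcal B(\lambda))$ to the expected risk. ∎

**Proof of Theorem 1.** Write $\varepsilon=\mathcal R_{\rm KRLS}$. Since $16\mathcal R_*<\sigma_1^b$, Proposition 1 with $k=1$ gives $\mathcal R_*\ge1/(16n)$. Put $\mu=\Lambda(16\mathcal R_*)^{1/b}$. Then, again by Proposition 1,
$$\mu\ge\Lambda n^{-1/b}\ge\lambda_0,\qquad \frac{1+D(\mu)}n\le32\,\mathcal R_* .\tag{10}$$

Let $\sigma$ be the eigenvalue in Assumption 2. By Proposition 2, KRLS with a penalty at least $\sigma$ has risk at least $\sigma^b/4>4\varepsilon$. The infimum defining $\varepsilon$ can thus be restricted to smaller penalties, and the same proposition gives $\varepsilon\ge\mathcal N_2(\sigma+1/n)/n$. As $\sigma\ge1/n$, we deduce
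$$\mathcal N_2(\lambda)\le4n\varepsilon\,(\sigma/\lambda)^2\qquad\text{for all }\lambda\le\sigma .$$

Let $\eta=L\mu/\sigma$, so that $\eta\le L\Lambda G^{-1/b}$. If $c^2\ge192c_0$ and $G>(cT\log n)^{2b}$, then $\eta\le1$. Choose $\lambda=\sigma\eta^{1/(b+3)}$, which lies in $[L\mu,\sigma]$. By (6) and (10),
$$\mathcal R(\hat f_{\lambda,m})\lesssim\lambda^b+\mathcal R_*+\varepsilon\,\eta\,(\sigma/\lambda)^3\lesssim\Gamma\varepsilon\,\eta^{\frac b{b+3}}+\frac\varepsilon G .$$
Since $2b/(b+3)<1$, we have $\eta^{b/(b+3)}\lesssim T\log n\cdot G^{-1/(b+3)}$. Finally, $b+3=4+2s$. ∎

**Proof of Theorem 2.** *Upper bounds.* Proposition 1 gives $\mathcal R_*\ge1/(16n)$, so (10) holds with the same $\mu$.

For KRLS take $\lambda=\mu n^{1/(b(b+2))}$ in (5). Then
$$\lambda^b\lesssim\Lambda^2n^{\frac1{b+2}}\mathcal R_*,\qquad \frac{\mu}{n\lambda^2}\le n^{-1+\frac1{b+2}}.$$
For plain Nyström take $\lambda=\mu n^{1/(b(b+3))}$ and $m=\lceil\Lambda/\lambda\rceil\le n$. Condition (a) holds, and
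$$\lambda^b\lesssim\Lambda^2n^{\frac1{b+3}}\mathcal R_*,\qquad \frac{m\mu^2}{n\lambda^2}\le\frac1n+n^{-1+\frac1{b+3}}.$$
Both claims follow from $1/n\le16\mathcal R_*$.

*The example.* Now let $\mu=n^{-1/b}\log^2n$, and let $N$ be the power of two with $1/4<N\mu\le1/2$. Let $\rho_X$ be uniform on a discrete cube with $N$ points. Let $e_1,\dots,e_N$ be its Walsh functions, which take values $\pm1$. Define
$$K(x,x')=\sum_{k=1}^N\sigma_ke_k(x)e_k(x'),\qquad\sigma_k=\mu+2^{-k-1}.$$
Then $K(x,x)\le1$, $\sigma_k\le2\sigma_{k+1}$ and $D(2\mu)\lesssim\log n$.

Estimate the first $D(2\mu)$ coefficients by $\frac1n\sum_iy_ie_k(x_i)$ and the others by zero. This shows that $\mathcal R_*\le2D(2\mu)/n+(2\mu)^b\lesssim(\log^4n)/n$.

*KRLS on the example.* Let $\lambda_*=(\mu/n)^{1/(b+2)}$, so that $\mu\ll\lambda_*\ll1$. There is an eigenvalue in $[\lambda_*,2\lambda_*]$. By Proposition 2, the risk is $\gtrsim\lambda_*^b$ if $\lambda\ge\lambda_*$. If $\lambda\le\lambda_*$, it is $\gtrsim N\mu^2/(n\lambda_*^2)\gtrsim\lambda_*^b$. Now $\lambda_*^b\ge n^{-1+1/(b+2)}$, as required. Together with the upper bound, this gives $\mu^b\ll\mathcal R_{\rm KRLS}\ll1$. Hence Assumption 2 holds with $\Gamma=64$.

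*Nyström on the example.* Choose an eigenvalue $\sigma\asymp(\mu^2/n)^{1/(b+3)}$ with eigenfunction $e$, and let $f=\sigma^{b/2}e$. Condition on inputs in $\Omega$, on $\lambda$, and on the centers, which we may take to be $m$ distinct points. Write $u=gC_ne=\sum_j\alpha_jK_{\tilde x_j}$.

If $\|u-e\|_\rho\ge1/2$, the bias is at least $\sigma^b/4$. Suppose otherwise. Then
$$\tfrac12\le\langle u,e\rangle_\rho=\sigma\sum_j\alpha_je(\tilde x_j)\le\sigma\sqrt m\,|\alpha| .$$
The kernel $K(x,x')-N\mu\mathbf 1_{x=x'}$ is positive semidefinite, so $\|u\|^2\ge|\alpha|^2/4$. Also $\|u\|^2\ge\langle u,e\rangle_\rho^2/\sigma$. Thus
$$\|u\|^2\ge\max\Big\{\frac1{16\sigma^2m},\ \frac1{4\sigma}\Big\}.$$
On the other hand, $\lambda\|u\|^2\le\|e\|_n^2=1$ and $\mu\|u\|^2\le\|u\|_\rho^2\le9/4$. Hence
$$m\ge\frac{\lambda+\mu}{64\sigma^2},\qquad \lambda+\mu\le16\sigma .$$
Since $C\succeq\mu I$ and $\mu\ge4\lambda_0$ for large $n$, Proposition 3 gives
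$$\mathcal V\gtrsim\frac{m\mu^2}{n(\lambda+\mu)^2}\gtrsim\frac{\mu^2}{n\sigma^3}\asymp\sigma^b .$$
In either case, (1) is $\gtrsim\sigma^b\gtrsim n^{-1+1/(b+3)}$ on $\Omega$. ∎

**Proof of Theorem 3.** Constants may now depend on the kernel, on $a$ and $s$, and on the constants in $n\asymp d^a$. The spherical harmonics of degree $k$ are eigenfunctions with a common eigenvalue $\xi_k$, and they span a space of dimension $N_k$. For fixed $k$, we have $\xi_k\asymp d^{-k}$ and $N_k\asymp d^k$ [12, 15]. Since $\xi_jN_j\le1$ and $N_j$ is nondecreasing, $\sup_{j\ge k}\xi_j\asymp d^{-k}$. In particular, on $\mathcal F_s$,
$$\mathcal B(\lambda)\lesssim\lambda^2d^{\,p(2-b)}+d^{-(p+1)b}.$$

*Minimax risk.* Proposition 1 with $k=N_p$ and $k=N_{p+1}$ gives $\mathcal R_*\gtrsim d^{-pb}(d^{-\theta}+d^{-b})$. Estimating the coefficients of degree at most $p$ by empirical averages attains this order.

*Upper bounds.* Let $\mu=\max\{\lambda_0,\sup_{j>p}\xi_j\}$, so that $D(\mu)\lesssim d^p$. Take
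$$m=\lceil\Lambda d^{\,p+\theta/3}\rceil,\qquad t=\Lambda/m,\qquad\lambda=\mu+\sqrt{t\mu}.$$
For large $d$ we have $m\le n$. Condition (b) holds because $t\ll d^{-p}$.

If $a>p+1$, then $\mu\asymp d^{-p-1}$ and $\lambda^2\asymp d^{-2p-1-\theta/3}$. So (5) gives
$$\mathcal R_{\rm pl}\lesssim d^{-pb}\big(d^{-\theta}+d^{-b}+d^{-1-\theta/3}\log d\big).$$
Taking instead $m=n$ and $\lambda=\mu+d^{-p-(1+\theta)/4}$ gives $\mathcal R_{\rm KRLS}\lesssim d^{-E_{\rm KRLS}}$.

If $a\le p+1$, then $p=0$, $\theta\le1$ and $\mu\asymp\lambda_0$, and all three exponents equal $\theta$. The same Nyström parameters give $O(1/n)$. KRLS with $\lambda=n^{-1/2}$ gives $O((\log n)/n)$.

*Lower bound for KRLS.* Only $\theta>1$ needs an argument. Apply Proposition 2. If $\lambda\ge d^{-p-(1+\theta)/4}$, use the bias in degree $p$. Otherwise use the contribution of degree $p+1$ to $\mathcal N_2$. Both are $\gtrsim d^{-pb-(1+\theta)/2}$.

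*Two estimates for Nyström.* We may again assume $\theta>1$, so that $\lambda_0\ll d^{-p-1}$. Let $e$ be a harmonic of degree $p$ with $\|e\|_\rho=1$, and let $f=\xi_p^{b/2}e$. Fix $\eta\in(0,1)$ and put $m_*=\lceil d^{\,p+\eta}\rceil$.

Let $W$ be the matrix of Proposition 6 for degree $p+1$ and the points $x_1,\dots,x_{m_*}$. For large $d$, with probability at least $1/2$,
$$\Omega\text{ holds},\qquad W\succeq\tfrac12I,\qquad\sum_{j\le m_*}e(x_j)^2\le4m_* .$$
We work on this event. For $u=\sum_{j\le m_*}\alpha_jK_{x_j}$, the component $u'$ of degree $p+1$ satisfies
$$\|u'\|_\rho^2=\xi_{p+1}^2N_{p+1}\,\alpha^\top W\alpha\gtrsim d^{-p-1}|\alpha|^2 .\tag{11}$$
Hence $\langle u,e\rangle_\rho^2\le4\xi_p^2m_*|\alpha|^2\lesssim d^{1+\eta}\|u'\|_\rho^2$. Since $\|u-e\|_\rho^2\ge(1-\langle u,e\rangle_\rho)^2+\|u'\|_\rho^2$, we get
$$\|\tilde f-f\|_\rho^2\gtrsim d^{-pb-1-\eta}\qquad\text{if }m\le m_* .\tag{12}$$

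The kernel matrix of the first $m_*$ points has trace at most $m_*$. So $\|u\|^2\le2|\alpha|^2$ for all $\alpha$ in a subspace of dimension at least $m_*/2$. By (11), the map $\alpha\mapsto u$ is injective, and $\|u\|_\rho^2\gtrsim d^{-p-1}\|u\|^2$ on this subspace. Proposition 3 yields
$$\mathcal V\gtrsim d^{-pb-\theta+\eta}\,(1+\lambda d^{\,p+1})^{-2}\qquad\text{if }m\ge m_* .\tag{13}$$

*The case $\lambda=0$.* If $E_{\rm KRLS}<E_*$, then $1<\theta<3$. With $\eta=(\theta-1)/2$, both (12) and (13) are of order $d^{-pb-(1+\theta)/2}$.

*General $\lambda$.* If $E_{\rm pl}<E_*$, then $3/2<\theta<3$. Take $\eta=\theta/3$ and $\lambda_*=d^{-p-1/2-\theta/6}$. For $\lambda\le\lambda_*$, the bounds (12) and (13) give the required order $d^{-pb-1-\theta/3}$.

Let $\lambda\ge\lambda_*$, with $m$ arbitrary, and put $u=gC_ne$. We may assume $\|u-e\|_\rho\le1/2$. Then $\|u\|\ge\frac12\xi_p^{-1/2}=\frac12\|e\|$. The normal equations give $\lambda\|u\|^2=\langle e-u,u\rangle_n$, and hence $\|u\|_n\le\|e\|_n\le2$. Using (3) and $\|e-u\|\le3\|u\|$,
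$$\lambda\|u\|^2\le2\|e-u\|_n\le3\|e-u\|_\rho+5\sqrt{\lambda_0}\,\|u\| .$$
Because $\theta>3/2$, we have $\lambda^2\|u\|^2\gtrsim d^{-p-1-\theta/3}\gg\lambda_0$. The last term can therefore be absorbed on the left. This gives $\|e-u\|_\rho\gtrsim\lambda_*/\xi_p$, so the bias is $\gtrsim d^{-pb-1-\theta/3}$. ∎

**Proof of Theorem 4.** *KRLS.* For $u\in\mathcal H$ we have $\langle u,f\rangle=\frac12\int_{-1}^1u\lesssim\|u\|_\rho$. For $\lambda>0$, apply this to $u=f-\tilde f=\lambda A_n^{-1}f$. Since $\|C_n\|\le1$, we get $\|f-\tilde f\|_\rho\gtrsim\lambda/(1+\lambda)$. This settles the case $\lambda\ge n^{-2/5}$.

For a large constant $h$, consider $K_h,K_{2h},\dots,K_{kh}$. By diagonal dominance, their Gram matrices in $\mathcal H$ and in $L^2([0,(k+1)h],dx)$ have all eigenvalues of order one. The Cauchy density is $\gtrsim k^{-2}$ on that interval, so $\sigma_k\gtrsim k^{-2}$ by the min-max principle. Thus $\mathcal N_2(2n^{-2/5})\gtrsim n^{1/5}$. The variance bound in Proposition 2 settles the case $\lambda\le n^{-2/5}$.

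*Nyström.* Each center lies in $[-1,1]$ with probability $1/2$. By Hoeffding's inequality, at least $k=\lceil\log n\rceil$ distinct centers do so, except with probability $n^{-2}$.

A unit vector $u\perp\mathcal H_m$ vanishes at these points. By the reproducing property, $|u^{(k)}(x)|^2\le(2k-1)!!\le2^kk!$. The remainder formula for polynomial interpolation then gives $u(z)^2\le8^k/k!$ on $[-1,1]$. Hence $\|f-P_mf\|^2\le8^k/k!\le1/n$ for large $n$.

Take $\lambda=\lambda_0$. Comparing $\tilde f$ with $P_mf$ gives $\|\tilde f-f\|_n^2+\lambda_0\|\tilde f\|^2\le2\lambda_0$. On $\Omega$ this implies $\|\tilde f-f\|_\rho^2\lesssim\lambda_0$. Also $\mathcal V\le\operatorname{Tr}(Cg)/n\le2m/n$. The excluded events contribute $O(1/n)$. ∎

## D Auxiliary results

The first result is the usual Assouad bound [17].

**Proposition 1.** *For every $k$, $\mathcal R_*\ge\frac1{16}\min\{\sigma_k^b,k/n\}$. Consequently $D\big((16\mathcal R_*)^{1/b}\big)\le16n\mathcal R_*$.*

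*Proof.* Let $\delta^2=\min\{\sigma_k^b/k,1/(4n)\}$. The functions $\delta\sum_{j\le k}\pm e_j$ lie in $\mathcal F_s$. Two of them that differ in one sign give sample laws at Kullback–Leibler divergence $2n\delta^2\le1/2$, hence at total variation distance at most $1/2$. Under uniform signs, any estimator thus gets each sign wrong with probability at least $1/4$. Each such error costs at least $\delta^2$. For the second claim, take $k=D((16\mathcal R_*)^{1/b})$, if this is positive. ∎

**Proposition 2.** *For every $\lambda\ge0$, KRLS satisfies*
$$\mathcal R(\hat f_{\lambda,n})\ge\sup_k\frac{\sigma_k^b\lambda^2}{(\sigma_k+\lambda)^2},\qquad \mathbb E\mathcal V\ge\frac{\mathcal N_2(\lambda+1/n)}n .$$

*Proof.* By the monotonicity in (2), it suffices to treat $\lambda>0$. Let $\varphi=\sqrt{\sigma_k}\,e_k$, a unit vector. Put
$$M_j=\Big(I+\frac1{n\lambda}\sum_{i\le j}K_{x_i}\otimes K_{x_i}\Big)^{-1},\qquad r_j=\mathbb E\langle\varphi,M_j\varphi\rangle .$$
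We have $f-\tilde f=M_nf$. So for $f=e_k$, the mean coefficient of $\tilde f$ on $e_k$ is $1-r_n$. Jensen's inequality gives $r_n\ge\lambda/(\sigma_k+\lambda)$. Taking $f=\sigma_k^{b/2}e_k$ proves the first claim.

For the second we use a recursion of the kind familiar from [18]. By the Sherman–Morrison formula,
$$\mathbb E[M_{j+1}\mid M_j]\preceq M_j-\frac{M_jCM_j}{n\lambda+1}.$$
Since $C\succeq\sigma_k\,\varphi\otimes\varphi$, this gives $r_{j+1}\le r_j-\sigma_kr_j^2/(n\lambda+1)$. So $1/r_j$ increases by at least $\sigma_k/(n\lambda+1)$ at each step, and
$$1-r_n\ge\frac{\sigma_k}{\sigma_k+\lambda+1/n}.$$
Write $\hat f_{\lambda,n}=\sum_iy_i\omega_i$, so that $\mathcal V=\sum_i\|\omega_i\|_\rho^2$. By Cauchy–Schwarz,
$$(1-r_n)^2=\Big(\mathbb E\sum_ie_k(x_i)\langle\omega_i,e_k\rangle_\rho\Big)^2\le n\,\mathbb E\sum_i\langle\omega_i,e_k\rangle_\rho^2 .$$
Summing over $k$ finishes the proof. ∎

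**Proposition 3.** *Suppose that $\Omega$ holds, that $\nu\ge4\lambda_0$, and that $\|u\|_\rho^2\ge\nu\|u\|^2$ on a $k$-dimensional subspace of $\mathcal H_m$. Then for every $\lambda\ge0$,*
$$\mathcal V\ge\frac k{3n}\Big(\frac\nu{\nu+4\lambda}\Big)^2 .$$

*Proof.* By (3), $C_n\succeq(C-\lambda_0I)/2$. So at least $k$ of the $\tau_j$ in (2) are at least $\nu/4\ge\lambda_0$. For these indices, $C_n\preceq(3C+\lambda_0I)/2$ gives $\|v_j\|_\rho^2\ge\tau_j/3$. Insert both bounds in (2). ∎

## E Tail bounds

We use the following published results.

**Proposition 4 ([1, Proposition 8]).** *Let $v_1,\dots,v_j$ be i.i.d. vectors in a separable Hilbert space, with $\Sigma=\mathbb E\,v\otimes v$ of trace class and $\Sigma_j=\frac1j\sum_iv_i\otimes v_i$. Let $0<t\le\|\Sigma\|$, and suppose that $\langle v,(\Sigma+tI)^{-1}v\rangle\le M$ almost surely. Put $\beta=\log\frac{4\operatorname{Tr}\Sigma}{t\delta}$. With probability at least $1-2\delta$,*
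$$\big\|(\Sigma+tI)^{-1/2}(\Sigma-\Sigma_j)(\Sigma+tI)^{-1/2}\big\|\le\frac{2\beta(1+M)}{3j}+\sqrt{\frac{2\beta M}j}.$$

**Proposition 5 (Matrix Chernoff bound [16]).** *Let $Y_i$ be finitely many independent positive semidefinite $k\times k$ matrices with $\|Y_i\|\le R$ and $\sum_i\mathbb EY_i=I$. Then $\sum_iY_i\succeq I/2$ with probability at least $1-ke^{-1/(8R)}$.*

**Proposition 6 (a case of [15, Proposition 3]).** *Fix $k\ge1$ and $\delta>0$. Let $x_1,\dots,x_m$ be independent and uniform on the unit sphere of $\mathbb R^d$, with $m\le d^{\,k-\delta}$. Let $Y_1,\dots,Y_{N_k}$ be an orthonormal basis of the harmonics of degree $k$, and set $W_{ij}=N_k^{-1}\sum_lY_l(x_i)Y_l(x_j)$. Then $\mathbb E\|W-I\|_{\rm op}\to0$ as $d,m\to\infty$.*
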